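# Sharp memory thresholds for the breakdown of a nonmonotone trust-region penalty method

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recent trust-region method tests its steps against a Zhang–Hager average of past values of a quadratic penalty function. It keeps this average when the penalty parameter is multiplied by a factor $\gamma$. We ask for which averaging weights $\eta$ an acceptable step continues to exist. We consider problems without separately scaled bounds. We assume bounded iterates, bounded approximations of the objective Hessian, uniformly positive definite models, and no common stationary point of the objective and the squared constraint violation. First, for analytic equality constrained problems, with no constraint qualification, we prove that if $1-1/\gamma<\eta<\gamma^{-1/2}$, then every run jams: it reaches an infeasible point at which all trial steps are rejected. Second, we find the exact thresholds for regular equality constrained problems with a large initial penalty. With the original method's factor $\gamma=2$ and acceptance constant $1/4$, no run jams if $\eta<3/8$, and every run jams if $2-\sqrt{10}/2<\eta<1/\sqrt2$. For all other weights in $(0,1)$, apart from these three thresholds, both jamming and convergence occur. Finally, a simple safeguard is shown to remove the breakdown.

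**Keywords:** nonmonotone trust region; quadratic penalty; active set; jamming; curve selection lemma

**Mathematics Subject Classification:** 49M37, 65K05, 90C30, 90C55

## 1. Introduction

We study a penalty method for the problem

$$
\textit{minimize } f(x)\quad\textit{subject to}\quad P_i(x)=0\ \ (i\in\mathcal E),\qquad P_i(x)\le 0\ \ (i\in\mathcal I),
\tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $P:\mathbb R^n\to\mathbb R^m$. Following [2], let $Z(x)$ be the diagonal matrix whose $i$th entry is $1$ if $i\in\mathcal E$ or $P_i(x)\ge0$, and $0$ otherwise. The quadratic penalty function is

$$
\phi(x;\rho)=f(x)+\frac\rho2\|Z(x)P(x)\|^2 .
$$

A nonmonotone method compares each trial value with a reference value built from earlier iterates. Grippo, Lampariello and Lucidi [3] used the maximum of several recent values. Zhang and Hager [4] used a weighted average, which Mo, Liu and Yan [5] brought into trust-region methods. Later extensions include [6, 7]. In these works the minimized function is fixed. The average then never falls below the current value, so a sufficiently short descent step is always accepted.

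El-Sobky, Abo-Elnaga and Ashry [1] applied the average to the penalty function. They set $Q_0=1$, $C_0=\phi(x_0;\rho_0)$ and

$$
Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+\phi(x_{k+1};\rho_{k+1})}{Q_{k+1}} .
\tag{1.2}
$$

Their weights satisfy $\eta_1=\eta_0/2$ and $\eta_k=(\eta_{k-1}+\eta_{k-2})/2$, that is,

$$
\eta_k=\tfrac13\eta_0\big(2+(-\tfrac12)^k\big)\longrightarrow\tfrac23\eta_0 .
\tag{1.3}
$$

The parameter $\rho_k$ is doubled according to a test of Yuan [8]. Thus $C_k$ averages values of different functions. The inequality $\phi(x_k;\rho_k)\le C_k$ is established in [1] only after $\rho_k$ has become constant, and the analysis there for $\rho_k\to\infty$ presupposes an infinite sequence of accepted steps. However, a quadratic penalty method needs $\rho_k\to\infty$ to reach a solution at which $\nabla f\ne0$. This raises the following question.

*For which weights can an average taken across penalty updates keep admitting steps?*

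The answer is not monotone in the weight. Near a regular solution with value $f^*$ and multiplier $\lambda^*$, the minimum of $\phi(\cdot;\rho)$ is about $f^*-\|\lambda^*\|^2/(2\rho)$. This level rises at each update, and $C_k$ must stay above it. A short memory can achieve this by following the jump in $\phi$ caused by the update. A long memory can achieve it by retaining large early values. An intermediate memory does neither.

Let $\gamma>1$ be the factor by which the penalty grows, and let $\eta=\lim\eta_k$. Under the standing assumptions of Section 3.1, we prove that every run on an analytic equality constrained problem jams if

$$
1-\frac1\gamma<\eta<\frac1{\sqrt\gamma}.
\tag{1.4}
$$

No constraint qualification or second-order condition on the problem is needed. The same holds for regular $C^2$ problems, with inequalities allowed. The interval (1.4) is nonempty exactly when $\gamma<(3+\sqrt5)/2$. For $\gamma=2$, it contains the limit in (1.3) whenever $3/4<\eta_0\le1$.

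For regular equality constrained problems we determine the exact thresholds, for every $\gamma$ and every acceptance constant $\theta$. Table 1 shows them for the values used in [1].

**Table 1.** Regular equality constrained problems, constant weight $\eta$, large $\rho_0$, $\gamma=2$ and $\theta=1/4$.

| Weight | Behavior |
|---|---|
| $0\le\eta<3/8$ | no run jams |
| $3/8<\eta<2-\sqrt{10}/2\approx0.419$ | both jamming and convergence occur |
| $2-\sqrt{10}/2<\eta<1/\sqrt2\approx0.707$ | every run jams (for any $\rho_0$) |
| $1/\sqrt2<\eta<1$ | both jamming and convergence occur |

The maximum rule has been used with changing merit functions [9]. It includes the current value, as does the safeguarded average of Ulbrich [10], so these rules do not face this difficulty. The asymptotics of the penalty path, and of Newton-type steps near it, are classical [11, 12]. Recent work gives complexity bounds for quadratic penalty methods [13] and a Kurdyka–Łojasiewicz analysis under a constraint qualification [14]. We know of no earlier study of the question above. Our use of exponents along analytic arcs follows the idea of characteristic exponents in [15].

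Section 2 states the algorithm, Section 3 contains the analysis, Section 4 gives a numerical example, and Section 5 concludes.

We write $J=\nabla P^T$ for the Jacobian, $c=ZP$ and $u=\|J^Tc\|$. A subscript $k$ denotes evaluation at $x_k$. In addition,

$$
\phi_k=\phi(x_k;\rho_k),\qquad g_k=\nabla f_k+\rho_kJ_k^Tc_k .
$$

All norms are Euclidean.

## 2. The nonmonotone trust-region penalty algorithm

### 2.1. The model and the trial step

Let $H_k$ be $\nabla^2f_k$ or a symmetric approximation of it. As in [1], put

$$
B_k=H_k+\rho_kJ_k^TZ_kJ_k,\qquad Pred_k(d)=-g_k^Td-\tfrac12d^TB_kd .
$$

The matrix $B_k$ will be positive definite. The Newton step and its predicted reduction are

$$
d_k^N=-B_k^{-1}g_k,\qquad \pi_k=Pred_k(d_k^N)=\tfrac12g_k^TB_k^{-1}g_k .
$$

A *trial step* for the radius $\Delta$ is any $d$ such that

$$
\|d\|\le\min\{\Delta,\|d_k^N\|\},\qquad Pred_k(d)\ge\min\Big\{1,\frac{\Delta}{\|d_k^N\|}\Big\}\pi_k .
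\tag{2.1}
$$

If $g_k=0$, we take $d=0$. Note that (2.1) forces $d=d_k^N$ when $\|d_k^N\|\le\Delta$.

The standard dogleg step [16], to which [1] refers, satisfies (2.1). Indeed, let $d^{C}$ maximize $Pred_k$ along $-g_k$. Then $Pred_k(d^{C})=\frac12\|g_k\|\|d^{C}\|$, while $\pi_k\le\frac12\|g_k\|\|d_k^N\|$. Hence the concave function $Pred_k(d)-\pi_k\|d\|/\|d_k^N\|$ is nonnegative at $0$, $d^{C}$ and $d_k^N$, and therefore on the dogleg path. The exact trust-region step satisfies (2.1) as well.

### 2.2. The algorithm

**Algorithm 2.1.**

**Step 0.** Choose $x_0$, $\rho_0>0$, $\gamma>1$, $\theta,\tilde\alpha\in(0,1)$, $0<\Delta_{\min}\le\Delta_{\max}$ and weights $\eta_k\in[0,1]$. Set $Q_0=1$, $C_0=\phi_0$ and $k=0$.

**Step 1.** Choose $\Delta\in[\Delta_{\min},\Delta_{\max}]$ and compute a trial step $d$.

**Step 2.** While $C_k-\phi(x_k+d;\rho_k)<\theta\,Pred_k(d)$, set $\Delta=\tilde\alpha\|d\|$ and compute a new trial step.

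**Step 3.** Set $d_k=d$, $\Delta_k=\Delta$ and $x_{k+1}=x_k+d_k$. If

$$
Pred_k(d_k)<u_k\min\{u_k,\Delta_k\},
\tag{2.2}
$$

set $\rho_{k+1}=\gamma\rho_k$. Otherwise set $\rho_{k+1}=\rho_k$.

**Step 4.** Compute $Q_{k+1}$ and $C_{k+1}$ by (1.2), increase $k$ by one, and go to Step 1.

We call iteration $k$ an *update* if (2.2) holds. A run *jams* if the loop in Step 2 never ends. Otherwise the run is *infinite*.

When the variable bounds in [1] are infinite, the scaling matrix there is the identity and the damping parameter is one. Algorithm 2.5 of [1], with its stopping tests removed, is then an instance of Algorithm 2.1 with $\gamma=2$, $\rho_0=1$ and the weights (1.3). An implementation that stops on short steps would report a jam as termination.

We shall write (1.2) as

$$
C_{k+1}=\omega_kC_k+(1-\omega_k)\phi_{k+1},\qquad \omega_k=1-1/Q_{k+1}.
\tag{2.3}
$$

The recursion for $Q_k$ gives $\omega_k\le\sup_i\eta_i$ and $1-\omega_k\ge1/(k+2)$. If $\eta_k\to\eta<1$, then $Q_k\to1/(1-\eta)$ and $\omega_k\to\eta$.

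## 3. Analysis of global behavior

### 3.1. Assumptions

The following three assumptions hold throughout.

**[A1]** The functions $f$ and $P$ are $C^2$, and the iterates lie in a compact set $\Omega$.

**[A2]** There are $M\ge1$ and $\mu>0$ such that $\|H_k\|\le M$ and $B_k\succeq\mu I$ for all $k$.

**[A3]** No $x\in\Omega$ satisfies both $\nabla f(x)=0$ and $u(x)=0$.

Assumption A3 says that the constraints matter. In particular, no feasible point of $\Omega$ is an unconstrained stationary point of $f$.

**Definition 3.1.** The problem is *regular* if the following conditions hold in $\Omega$:

- Every point with $u(x)=0$ is feasible.
- At every feasible point, the gradients of the active constraints are linearly independent.
- At every KKT point, strict complementarity holds and the reduced Hessian of the Lagrangian is nonsingular.

Regularity is assumed only where stated. In Lemmas 3.2–3.5, the constants, the $O(\cdot)$ terms and the meaning of "large $\rho$" depend only on the problem, $\Omega$, $M$, $\mu$, $\gamma$ and the radius bounds. They do not depend on the run or on $\rho_0$. The letters $K$ and $\delta$ denote positive constants that may change between statements.

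### 3.2. Preliminary lemmas

Since $\pi_k\ge\frac\mu2\|d_k^N\|^2$, every trial step satisfies

$$
Pred_k(d)\ge\frac\mu2\|d_k^N\|\min\{\Delta,\|d_k^N\|\}\ge\frac\mu2\|d_k^N\|\,\|d\| .
\tag{3.1}
$$

**Lemma 3.1.** *(a) If $C_k\ge\phi_k$, then iteration $k$ accepts a step, and $\Delta_k\ge\min\{\Delta_{\min},\delta\|d_k^N\|\}$, where $\delta>0$ depends on $k$ only through $\rho_k$.*

*(b) Suppose that iteration $k$ accepts a step. If it is not an update, or if $c_{k+1}=0$, then $\phi_{k+1}\le C_{k+1}\le C_k$.*

*Consequently, a jam can occur only immediately after an update, and only at an infeasible point.*

*Proof.* (a) The gradient of $\phi(\cdot;\rho_k)$ is Lipschitz on bounded sets. Hence, for some $L=L(\rho_k)$,

$$
|\phi_k-\phi(x_k+d;\rho_k)-Pred_k(d)|\le L\|d\|^2 .
$$

A rejected step therefore has $L\|d\|^2>(1-\theta)Pred_k(d)$. By (3.1), it has $\|d\|>(1-\theta)\mu\|d_k^N\|/(2L)$. This proves (a) when $g_k\neq0$. When $g_k=0$, the zero step is accepted at once.

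(b) In both cases $\phi_{k+1}=\phi(x_{k+1};\rho_k)\le C_k$. Now apply (2.3). □

At an update $k$ we use the abbreviations

$$
\rho=\rho_k,\qquad \lambda=\rho c_k,\qquad \hat\lambda=\lambda+\rho Z_kJ_kd_k^N,\qquad p=\frac\rho2\|c_k\|^2=\frac{\|\lambda\|^2}{2\rho}.
$$

**Lemma 3.2.** *At an update with large $\rho$,*

$$
u_k=O(\rho^{-1}),\qquad \pi_k=O(\rho^{-2}),\qquad \|g_k\|=O(\rho^{-1/2}).
$$

*For $d\in\{d_k,d_k^N\}$ we have $\|d\|=O(\rho^{-1})$ and $\|Z_kJ_kd\|=O(\rho^{-3/2})$. Moreover,*

$$
\hat\lambda=\lambda+O(\rho^{-1/2}),\qquad \nabla f_k+J_k^T\hat\lambda=O(\rho^{-1}).
\tag{3.2}
$$

*Proof.* Inequalities (2.2) and (3.1) give $\|d_k^N\|\le Ku_k$ with $K=\max\{1,2/\mu\}$. If $\Delta_k\ge\|d_k^N\|$, then $\pi_k<u_k^2$. Otherwise, (2.1) and (2.2) give $\pi_k<u_k\|d_k^N\|$. In both cases $\pi_k\le Ku_k^2$.

It follows that $\|g_k\|^2\le2\|B_k\|\pi_k=O(\rho u_k^2)$, and so

$$
\rho u_k\le\|\nabla f_k\|+\|g_k\|\le O(1)+O(\sqrt\rho\,u_k).
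$$

Thus $u_k=O(\rho^{-1})$, which gives the bounds on $\pi_k$, $\|g_k\|$ and $\|d\|$.

Since $Pred_k(d)\ge0$, the Cauchy–Schwarz inequality gives $d^TB_kd\le8\pi_k$. Hence

$$
\rho\|Z_kJ_kd\|^2\le8\pi_k+M\|d\|^2=O(\rho^{-2}).
$$

Finally, the Newton equation reads $\nabla f_k+J_k^T\hat\lambda=-H_kd_k^N$. □

**Lemma 3.3.** *Let the problem be regular. At an update with large $\rho$, let $\mathcal W=\{i:(Z_k)_{ii}=1\}$. Then:*

- *$\delta\le\|\lambda\|\le1/\delta$, and $\lambda_i\ge\delta$ for $i\in\mathcal W\cap\mathcal I$;*
- *$P_i(x_k)\le-\delta$ for $i\notin\mathcal W$;*
- *$\|J_k^Tv\|\ge\delta\|v\|$ for all $v$ supported on $\mathcal W$.*

*If $\rho\to\infty$ and $x_k\to x^*$ along a sequence of updates, then $x^*$ is a KKT point, $\lambda$ tends to its multiplier, and $\mathcal W$ is eventually its active set.*

*Proof.* We begin with the last assertion, allowing the updates to come from different runs. By Lemma 3.2, $u(x^*)=0$, so $x^*$ is feasible. Eventually $\mathcal W$ is contained in the active set at $x^*$.

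Since $\nabla f_k+J_k^T\lambda=g_k\to0$, linear independence gives $\lambda\to\lambda^*$, and $(x^*,\lambda^*)$ is a KKT pair. By A3, $\lambda^*\ne0$. By strict complementarity, every active inequality eventually has $\lambda_i>0$ and hence belongs to $\mathcal W$.

The listed bounds therefore hold eventually, with some $\delta>0$, along every such sequence. If they did not hold uniformly, we could choose violating updates with $\rho\to\infty$ and $\delta\to0$. A convergent subsequence would give a contradiction. □

**Lemma 3.4.** *Suppose that $\mathcal I=\emptyset$ or that the problem is regular. At an update with large $\rho$, we have $\|\nabla f_k\|\ge\delta$, $\|\lambda\|\ge\delta$, $Z_{k+1}=Z_k$ and $c_{k+1}-c_k=O(\rho^{-3/2})$. Furthermore,*

$$
\phi(x_{k+1};\rho)=\phi_k+O(\rho^{-1/2})\,p,\qquad \phi_{k+1}=\phi_k+\big(\gamma-1+O(\rho^{-1/2})\big)p .
\tag{3.3}
$$

*Proof.* By A3 and compactness, $\|\nabla f\|$ is bounded away from zero on the part of $\Omega$ where $u$ is small. The first two bounds thus follow from Lemma 3.2 and the identity $J_k^T\lambda=g_k-\nabla f_k$.

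By Lemma 3.2 and Taylor's theorem,

$$
P_{k+1}-P_k=O(\rho^{-1}),\qquad Z_k(P_{k+1}-P_k)=O(\rho^{-3/2}).
$$

In the regular case, Lemma 3.3 shows that no inequality changes sign. So $Z_{k+1}=Z_k$ in both cases, and the estimate for $c_{k+1}-c_k$ follows.

Since $\|c_k\|\ge\delta/\rho$, we obtain $\frac\rho2\|c_{k+1}\|^2=(1+O(\rho^{-1/2}))p$. Also,

$$
f_{k+1}-f_k=g_k^Td_k-\lambda^TZ_kJ_kd_k+O(\rho^{-2})=O\big((1+\|\lambda\|)\rho^{-3/2}\big)=O(\rho^{-1/2})\,p .
$$

These two estimates give (3.3). □

The next lemma decides what happens immediately after an update.

**Lemma 3.5.** *Let the problem be regular, let $k$ be an update with large $\rho$, and put $l=k+1$. Then $\|d_l^N\|=O(\rho^{-1})$ and*

$$
\pi_l=\frac{(\gamma-1)^2}{\gamma}\,p+O(\rho^{-3/2}).
\tag{3.4}
$$

*There is a constant $K$ with the following properties.*

*(a) If $\phi_l-C_l\le(1-\theta)\pi_l-K\rho^{-2}$, then the first trial step is $d_l^N$, and it is accepted.*

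*(b) If $\mathcal I=\emptyset$ and $\phi_l-C_l>(1-\theta)\pi_l+K\rho^{-2}$, then the run jams at iteration $l$.*

*Proof.* Write $Z=Z_l=Z_k$. By (3.2) and Lemmas 3.2–3.4,

$$
g_l=J_l^Tv+O(\rho^{-1}),\qquad v:=\gamma\rho c_l-\hat\lambda=(\gamma-1)\lambda+O(\rho^{-1/2}).
$$

The vector $v$ is supported on $\mathcal W$. By Lemma 3.3 and $J_l=J_k+O(\rho^{-1})$, there is $\tilde d=O(\rho^{-1})$ with $ZJ_l\tilde d=-v/(\gamma\rho)$. Then $g_l+B_l\tilde d=O(\rho^{-1})$.

By A2, the vector $e=d_l^N-\tilde d$ satisfies $\|e\|=O(\rho^{-1})$ and $e^TB_le=O(\rho^{-2})$. Hence $\|ZJ_le\|=O(\rho^{-3/2})$. We conclude that

$$
\|d_l^N\|=O(\rho^{-1}),\qquad ZJ_ld_l^N=-\frac{(\gamma-1)\lambda}{\gamma\rho}+O(\rho^{-3/2}).
$$

Substitution in $\pi_l=\frac12(d_l^N)^TB_ld_l^N$ gives (3.4). We also obtain $ZP(x_l+d_l^N)=\lambda/(\gamma\rho)+O(\rho^{-3/2})$. So $Z(x_l+d_l^N)=Z$ by Lemma 3.3.

Now let $d$ be any trial step with $Z(x_l+d)=Z$. Then $d$ and $Z(P_l+J_ld)$ are $O(\rho^{-1})$, and $c(x_l+d)=Z(P_l+J_ld)+O(\rho^{-2})$. Therefore

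$$
\phi_l-\phi(x_l+d;\rho_l)=Pred_l(d)+O(\rho^{-2}).
$$

Such a step is accepted exactly when $\phi_l-C_l\le(1-\theta)Pred_l(d)+O(\rho^{-2})$, with the same remainder.

For large $\rho$ we have $\|d_l^N\|\le\Delta_{\min}$, which gives (a). If $\mathcal I=\emptyset$, the criterion applies to every trial step, and $Pred_l(d)\le\pi_l$ gives (b). □

### 3.3. Behavior when $\rho_k$ is unbounded

In this subsection the run has infinitely many updates $k_1<k_2<\cdots$, and $\eta_k\to\eta\in(0,1)$.

**Lemma 3.6.** *We have $c_k\to0$.*

*Proof.* Put $f_{\rm low}=\min_\Omega f$ and $E_k=(C_k-f_{\rm low})/\rho_k$. Acceptance gives $\frac12\|c_{k+1}\|^2\le E_k$. By Lemma 3.1, $E_{k+1}\le E_k$ if $k$ is not an update. At an update,

$$
\phi_{k+1}-f_{\rm low}\le\gamma\big(\phi(x_{k+1};\rho_k)-f_{\rm low}\big)\le\gamma(C_k-f_{\rm low}).
$$

Thus $E_{k+1}\le(1-\omega_k(1-1/\gamma))E_k$, and $E_k\to0$. □

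In particular, the infeasible limit points discussed in [1, Section 3.3] cannot arise from such a run.

Call the iterations $k_{j-1}+1,\dots,k_j$ *stage $j$*, where $k_0=-1$. Define

$$
\bar\rho_j=\rho_{k_j}=\gamma^{j-1}\rho_0,\qquad y_j=x_{k_j},\qquad \psi_j=\phi_{k_j},\qquad p_j=\frac{\bar\rho_j}2\|c(y_j)\|^2 .
$$

Let $R_j=C_{k_{j-1}+1}$ be the reference value at the start of the stage, and put

$$
\kappa=(1-\eta)(\gamma-1).
$$

**Lemma 3.7.** *Suppose that $\mathcal I=\emptyset$ or that the problem is regular. There are sequences $w_j\to\eta^2$ and $\kappa_j\to\kappa$ such that, for large $j$,*

$$
\psi_j\le R_j,\qquad R_{j+1}\le w_jR_j+(1-w_j)\psi_j+\kappa_jp_j .
\tag{3.5}
$$

*If $\sum p_j<\infty$, then $R_j$, $\psi_j$ and $f(y_j)$ have a common limit $f^*$. The gaps $a_j=f^*-\psi_j$ and $b_j=f^*-R_j$ then satisfy, for large $j$,*

$$
b_j\le a_j,\qquad b_j\le\sum_{i\ge j}\kappa_ip_i,\qquad b_{j+1}\ge w_jb_j+(1-w_j)a_j-\kappa_jp_j .
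\tag{3.6}
$$

*Proof.* We first show that late stages contain at least two iterations. Let $k=k_j$. By Lemmas 3.2, 3.4 and 3.6,

$$
\rho J_{k+1}^Tc_{k+1}-\rho J_k^Tc_k=\rho J_{k+1}^T(c_{k+1}-c_k)+\rho(J_{k+1}-J_k)^Tc_k=O(\rho^{-1/2}+\|c_k\|)\to0 .
$$

Hence $g_{k+1}=-(\gamma-1)\nabla f_k+o(1)$, which stays away from zero. By Lemma 3.2, iteration $k+1$ is not an update when $j$ is large.

For large $j$, iteration $k-1$ therefore belongs to stage $j$. Lemma 3.1 and (2.3) give

$$
\psi_j\le C_{k-1}\le R_j,\qquad C_k\le\omega_{k-1}R_j+(1-\omega_{k-1})\psi_j .
$$

By (3.3),

$$
R_{j+1}=\omega_kC_k+(1-\omega_k)\big(\psi_j+(\gamma-1+o(1))p_j\big).
$$

This proves (3.5) with $w_j=\omega_k\omega_{k-1}$.

In particular, $f_{\rm low}\le R_{j+1}\le R_j+\kappa_jp_j$. If $\sum p_j<\infty$, then $R_j$ converges to some $f^*\le R_j+\sum_{i\ge j}\kappa_ip_i$. Moreover,

$$
0\le(1-w_j)(R_j-\psi_j)\le R_j-R_{j+1}+\kappa_jp_j\to0 .
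$$

So $\psi_j\to f^*$ and $f(y_j)=\psi_j-p_j\to f^*$. The remaining inequalities in (3.6) restate (3.5). □

To use (3.6), we must compare $p_j$ with $a_j$. Without a constraint qualification, their ratio is governed by the rate at which $a_j$ decays.

For the rest of this subsection, let $\mathcal I=\emptyset$ and let $f$ and $P$ be real analytic. We use two classical facts [17, 18].

- **Curve selection.** If $z$ lies in the closure of a semianalytic set $S$, there is an arc $z(t)$, analytic near $t=0$, with $z(0)=z$ and $z(t)\in S$ for small $t>0$.
- **Łojasiewicz inequality.** Let $S$ be the closure of a bounded semianalytic set, and let $F$ and $G$ be analytic. If $G$ vanishes at every zero of $F$ in $S$, then $|G|\le K|F|^r$ on $S$ for some $K,r>0$.

Write $\sigma=1/\rho$ and $g=\nabla f+\sigma^{-1}J^TP$. Fix a closed ball containing $\Omega$. Let $\mathcal N$ consist of the pairs $(x,\sigma)$, with $x$ in this ball, for which

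$$
0<\sigma\le1,\qquad \|P(x)\|\ge\delta\sigma,\qquad g^T(I+\sigma^{-1}J^TJ)^{-1}g\le K\sigma^2 .
\tag{3.7}
$$

Clearing positive denominators shows that $\mathcal N$ is semianalytic in $\mathbb R^{n+1}$. Since $B_k\preceq M(I+\rho_kJ_k^TJ_k)$, Lemmas 3.2 and 3.4 allow us to fix $\delta$ and $K$ so that $(y_j,1/\bar\rho_j)\in\mathcal N$ for large $j$.

**Lemma 3.8.** *Let $(x(t),\sigma(t))$ be an analytic arc that lies in $\mathcal N$ for small $t>0$, with $\sigma(0)=0$ and $P(x(0))=0$. Put*

$$
p(t)=\frac{\|P(x(t))\|^2}{2\sigma(t)},\qquad a(t)=f(x(0))-f(x(t))-p(t).
$$

*There are $\alpha\in(0,1]$ and $A>0$ such that $a(t)\sim A\sigma(t)^\alpha$ and $p(t)/a(t)\to\alpha$ as $t\downarrow0$.*

*Proof.* Let $s$ and $q$ be the orders of vanishing of $\sigma(t)$ and $P(x(t))$. By (3.7), $1\le q\le s$. Hence $p(t)\sim p^\circ t^{\ell}$, where $p^\circ>0$ and $\ell=2q-s\le q$.

Let primes denote derivatives along the arc. Since $P'=Jx'$,

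$$
f'=g^Tx'-\sigma^{-1}P^TP',\qquad \sigma^{-1}P^TP'\sim2qp^\circ t^{\ell-1}.
$$

By (3.7) and the Cauchy–Schwarz inequality,

$$
|g^Tx'|\le\sqrt K\,\sigma\big(\|x'\|^2+\sigma^{-1}\|P'\|^2\big)^{1/2}=O(t^s+t^{s/2+q-1})=o(t^{\ell-1}).
$$

Thus $f'\sim-2qp^\circ t^{\ell-1}$. Because $f'$ is bounded, $\ell\ge1$. Integration gives

$$
a(t)\sim\Big(\frac{2q}\ell-1\Big)p(t)=\frac s\ell\,p(t).
$$

The lemma follows with $\alpha=\ell/s$. □

**Lemma 3.9.** *(a) There is $r_0>0$ such that $p_j=O(\bar\rho_j^{-r_0})$. In particular, $\sum p_j<\infty$.*

*(b) We have $a_j>0$ for large $j$, and $\limsup p_j/a_j\le1$.*

*(c) If $r>0$ is rational and $a_j\ge\bar\rho_j^{-r}$ for all large $j$, then $\limsup p_j/a_j\le r$.*

*Proof.* Suppose that a semianalytic condition holds at $(y_j,1/\bar\rho_j)$ for infinitely many $j$. A subsequence of these points tends to some $(x^*,0)$, and $P(x^*)=0$ by Lemma 3.6. Curve selection then gives an arc as in Lemma 3.8, ending at $(x^*,0)$, along which the condition holds. We use this observation three times.

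(a) Along every such arc, $p(t)\to0$. Hence $p_j\ge1$ holds only finitely often. Let $S$ be the closure of

$$
\{(x,\sigma,p):(x,\sigma)\in\mathcal N,\ 2\sigma p=\|P(x)\|^2,\ p\le1\}.
$$

If $(x,0,p)\in S$, then $P(x)=0$. Curve selection and Lemma 3.8 give $p=0$. By the Łojasiewicz inequality, $p\le K\sigma^{r_0}$ on $S$.

(b) By (a) and Lemma 3.7, $f^*$ is defined, and $f(x^*)=f^*$ at every cluster point of $(y_j)$. Let $\varepsilon>0$. By Lemma 3.8, the condition $p\ge(1+\varepsilon)(f^*-\phi)$ cannot hold along an arc ending at such a point. So $0<p_j<(1+\varepsilon)a_j$ for large $j$.

(c) The conditions $f^*-\phi\ge\sigma^r$ and $p\ge(r+\varepsilon)(f^*-\phi)$ are semianalytic. Along an arc, the first gives $\alpha\le r$ and the second gives $\alpha\ge r+\varepsilon$. They therefore hold together for only finitely many $j$. □

### 3.4. Behavior when $\rho_k$ is bounded

**Lemma 3.10.** *Every infinite run has infinitely many updates.*

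*Proof.* Suppose that $\rho_k$ is eventually constant. For large $k$ we have $C_k\ge\phi_k$ and

$$
C_k-C_{k+1}=(1-\omega_k)(C_k-\phi_{k+1})\ge\frac{\theta\,Pred_k(d_k)}{k+2}.
$$

Since $C_k$ is bounded below, $Pred_k(d_k)\to0$ along a subsequence. By (3.1) and Lemma 3.1(a), $d_k^N\to0$ and hence $g_k\to0$ along it.

Since (2.2) fails,

$$
u_k\min\{u_k,\Delta_k\}\le Pred_k(d_k)\le\|g_k\|\Delta_k .
$$

Thus $u_k\le\max\{\|g_k\|,Pred_k(d_k)^{1/2}\}\to0$ along the subsequence. Then $\|\nabla f_k\|\le\|g_k\|+\rho_ku_k\to0$ as well, contrary to A3. □

### 3.5. Main theorems

**Theorem 3.1.** *Let $\mathcal I=\emptyset$, and let $f$ and $P$ be real analytic. Suppose that $\eta_k\to\eta$ with $1-1/\gamma<\eta<\gamma^{-1/2}$. Then, for all $x_0$, $\rho_0$ and $\theta$, every run satisfying A1–A3 jams at an infeasible point.*

*Proof.* Suppose that the run is infinite. By Lemma 3.10, the results of Section 3.3 apply. The hypothesis on $\eta$ is equivalent to

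$$
\kappa<1-\frac1\gamma<1-\eta^2 .
\tag{3.8}
$$

First, we show that $b_j>0$ for large $j$. By (3.8) and Lemma 3.9(b), there is $\varepsilon>0$ such that $(1-w_j)a_j-\kappa_jp_j\ge\varepsilon p_j$ eventually. By Lemma 3.4, $\bar\rho_jp_j$ is bounded away from zero. Hence $X_j=\bar\rho_jb_j$ satisfies

$$
X_{j+1}\ge\gamma w_jX_j+\delta,\qquad 0<\gamma w_j<1,
$$

for large $j$. While $X_j\le0$, it increases by at least $\delta$ at each stage. Once positive, it stays positive.

Second, we compare two rates of decay. Put $\alpha_j=p_j/a_j$. For large $j$ we have $1-w_j-\kappa_j\alpha_j>0$ and $a_j\ge b_j$. So (3.6) gives

$$
b_{j+1}\ge(1-\kappa_j\alpha_j)\,b_j .
\tag{3.9}
$$

Define

$$
\tau=\limsup_{j\to\infty}\frac{\ln(1/b_j)}{\ln\bar\rho_j},\qquad \nu=\min\{1,\tau\}.
$$

By (3.6) and Lemma 3.9(a), $b_j=O(\bar\rho_j^{-r_0})$, so $\nu>0$. For every rational $r>\tau$ we have $a_j\ge b_j\ge\bar\rho_j^{-r}$ eventually. Parts (b) and (c) of Lemma 3.9 therefore give $\limsup\alpha_j\le\nu$.

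Taking logarithms in (3.9) and summing, we obtain $\tau\ln\gamma\le-\ln(1-\kappa\nu)$. By the convexity of $t\mapsto\gamma^{-t}$ on $[0,1]$,

$$
1-\kappa\nu\le\gamma^{-\tau}\le\gamma^{-\nu}\le1-\nu\Big(1-\frac1\gamma\Big).
$$

Hence $\kappa\ge1-1/\gamma$, which contradicts (3.8). So the run jams, and its last point is infeasible by Lemma 3.1. □

For regular problems, analyticity is unnecessary and the acceptance constant can be taken into account. Put

$$
\beta=1-\frac{\gamma\eta}{\gamma-1}.
$$

**Theorem 3.2.** *Let the problem be regular, and let $\eta_k\to\eta$. Put $\vartheta=\theta$ if $\mathcal I=\emptyset$, and $\vartheta=0$ otherwise. If*

$$
\gamma\eta^2<1\qquad\text{and}\qquad\beta<\vartheta(1-\gamma\eta^2),
\tag{3.10}
$$

*then every run satisfying A1–A3 jams at an infeasible point. In particular, this holds under (1.4).*

*Proof.* Condition (3.10) implies $0<\eta<1$. Suppose that the run is infinite, so that it has infinitely many updates. By Lemma 3.3, the numbers $A_j=\bar\rho_jp_j$ eventually lie between two positive constants. Thus $\sum p_j<\infty$, and (3.6) holds.

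We claim that

$$
a_j=p_j+o(1/\bar\rho_j).
\tag{3.11}
$$

It suffices to prove this along subsequences with $y_j\to x^*$. Here $x^*$ is a KKT point with $f(x^*)=f^*$, multiplier $\lambda^*$ and active set $\mathcal W$. By regularity, the map

$$
(x,v)\mapsto\big(\nabla f(x)+J_{\mathcal W}(x)^Tv,\ P_{\mathcal W}(x)\big)
$$

has a nonsingular Jacobian at its zero $(x^*,\lambda^*_{\mathcal W})$. By (3.2) and Lemma 3.3, the points $(y_j,\hat\lambda_{\mathcal W})$ tend to this zero, and the map is $O(1/\bar\rho_j)$ at them. The inverse function theorem gives $y_j-x^*=O(1/\bar\rho_j)$.

Since $x^*$ is stationary for the Lagrangian,

$$
f(y_j)+\lambda^{*T}P(y_j)=f^*+O(\bar\rho_j^{-2}).
$$

Also $\lambda^{*T}P(y_j)=2p_j+o(1/\bar\rho_j)$, because $\bar\rho_jc(y_j)\to\lambda^*$. As $\psi_j=f(y_j)+p_j$, this proves (3.11).

With $X_j=\bar\rho_jb_j$, the inequalities (3.6) become

$$
X_j\le A_j+o(1),\qquad X_{j+1}\ge\gamma w_jX_j+\gamma(1-\eta^2-\kappa)A_j-o(1).
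\tag{3.12}
$$

Since $\gamma w_j\to\gamma\eta^2<1$, the sequence $X_j$ is bounded.

If $\mathcal I=\emptyset$, the upper bound can be improved. The run does not jam at $l=k_j+1$. Hence Lemma 3.5(b), together with (3.3), (3.4) and (3.11), gives

$$
R_{j+1}\ge\phi_l-(1-\theta)\pi_l-O(\bar\rho_j^{-2})=f^*-\frac{1-\theta(\gamma-1)^2}{\gamma}\,p_j+o(1/\bar\rho_j).
$$

That is, $X_{j+1}\le(1-\theta(\gamma-1)^2)A_j+o(1)$.

Let $(\bar X,\bar A)$ be a cluster point of the Cesàro means of $(X_j,A_j)$. Then $\bar A>0$. Averaging the preceding inequalities gives, in both cases,

$$
\gamma(1-\eta^2-\kappa)\bar A\le(1-\gamma\eta^2)\bar X\le(1-\gamma\eta^2)\big(1-\vartheta(\gamma-1)^2\big)\bar A .
$$

We have the identity $(1-\gamma\eta^2)-\gamma(1-\eta^2-\kappa)=(\gamma-1)^2\beta$. It follows that $\beta\ge\vartheta(1-\gamma\eta^2)$, contrary to (3.10). □

A sufficiently short memory is safe once the penalty is large.

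**Theorem 3.3.** *Let the problem be regular, and suppose that*

$$
\bar\eta:=\sup_k\eta_k<(1-\theta)\Big(1-\frac1\gamma\Big).
$$

*There is $\hat\rho$, depending on the problem, $\Omega$, $M$, $\mu$ and the algorithmic constants, such that every run with $\rho_0\ge\hat\rho$ that satisfies A1–A3 is infinite. Moreover, $\|c(y_j)\|=O(1/\bar\rho_j)$, and every cluster point of the update iterates $y_j$ is a KKT point.*

*Proof.* By Lemma 3.1, it suffices to consider an iteration $l=k+1$ that follows an update. Since $C_k\ge\phi(x_l;\rho_k)$, equations (2.3) and (3.3) give

$$
\phi_l-C_l=\omega_k(\phi_l-C_k)\le\big(\bar\eta+O(\rho^{-1/2})\big)(\gamma-1)p .
$$

By (3.4) and $p\ge\delta/\rho$,

$$
(1-\theta)\pi_l-K\rho^{-2}=\Big((1-\theta)\Big(1-\frac1\gamma\Big)+O(\rho^{-1/2})\Big)(\gamma-1)p .
$$

Lemma 3.5(a) therefore applies for all large $\rho$, uniformly over the runs. The remaining assertions follow from Lemmas 3.10 and 3.3. □

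We now show that the thresholds are sharp. Consider the regular problem

$$
\textit{minimize }\ \tfrac12(\xi^2+\zeta^2)\quad\textit{subject to}\quad \xi-1=0 .
\tag{3.13}
$$

It satisfies A3, and its solution is $(1,0)$.

**Theorem 3.4.** *Let $\eta_k\equiv\eta\in(0,1)$. Apply Algorithm 2.1 to (3.13) with $H_k=\mathrm{diag}(1,h)$, where $h=\gamma/(\gamma-1)$. Put $\xi_\rho=\rho/(1+\rho)$. The following statements hold for all sufficiently large $\rho_0$.*

*(a) If $\eta>(1-\theta)(1-1/\gamma)$, then the run from $(\xi_{\rho_0},\rho_0^{-3/4})$ jams.*

*(b) If $\gamma\eta^2>1$ or $\beta>\theta(1-\gamma\eta^2)$, then the run from $(\xi_{\rho_0}+\Delta_{\min}/2,\ \rho_0^{-2})$ is infinite and converges to the solution.*

*Proof.* The Newton step maps $(\xi,\zeta)$ to $(\xi_\rho,\zeta/\gamma)$. Its predicted reduction is

$$
\frac{1+\rho}2(\xi-\xi_\rho)^2+\frac{\zeta^2}{2h}.
$$

The model majorizes $\phi$, so this step passes the test whenever $C_k\ge\phi_k$. At $\xi=\xi_\rho$ we have $u=1/(1+\rho)$. For large $\rho_0$, all Newton steps below are shorter than $\Delta_{\min}$, and all iterates lie in one fixed ball.

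(a) The first update is the first $k$ with $\gamma^{-2k}\rho_0^{-3/2}/(2h)<(1+\rho_0)^{-2}$. As $\rho_0\to\infty$, this index tends to infinity, and so $\omega_k\to\eta$. Furthermore,

$$
0\le C_k-\phi(x_{k+1};\rho_0)\le C_0-\min\phi(\cdot;\rho_0)=\tfrac12\rho_0^{-3/2}=o(p).
$$

By (3.3), $\phi_{k+1}-C_{k+1}=(\eta+o(1))(\gamma-1)p$. The run jams by (3.4) and Lemma 3.5(b).

(b) Consider the sequence obtained by taking every Newton step. We show that all of these steps pass the test.

For large $\rho_0$, induction shows that the updates are exactly the odd iterations and that $0<\zeta_k\le\rho_k^{-2}$. Indeed, $\pi_0$ has order $\rho_0$, while $u_0$ is bounded. For $k\ge1$, $u_k^2$ has order $\rho_k^{-2}$. At odd $k$ we have $\pi_k=O(\rho_k^{-4})$, and at even $k\ge2$, $\pi_k$ has order $\rho_k^{-1}$.

By Lemma 3.1, only the iterations $2j$ with $j\ge1$ need checking. With $\rho=\rho_{2j}$, direct calculation gives

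$$
\phi_{2j+1}=\frac12-\frac1{2\rho}+O(\rho^{-2}),\qquad \phi_{2j+2}=\frac12+\frac{\gamma-2}{2\rho}+O(\rho^{-2})\qquad(j\ge0),
$$

and $\pi_{2j}=(\gamma-1)^2/(2\rho)+O(\rho^{-2})$ for $j\ge1$. Define

$$
s_j=\frac{2\rho_{2j}(C_{2j}-\frac12)+1}{(\gamma-1)^2}.
$$

The step at iteration $2j$ is accepted if $s_j\ge\theta+K/\rho_0$. Applying (2.3) twice and using $\omega_k\le\eta$, we obtain

$$
s_{j+1}=\gamma\omega_{2j}\omega_{2j+1}s_j+1-\frac{\gamma\omega_{2j+1}}{\gamma-1}+O(\rho^{-1})\ge\gamma\omega_{2j}\omega_{2j+1}s_j+\beta-\frac K{\rho_0}.
\tag{3.14}
$$

Either hypothesis in (b) provides $s^*>\theta$ with $\gamma\eta^2s^*+\beta>s^*$. Choose $\varepsilon>0$ and $j_0$, independently of $\rho_0$, such that

$$
\gamma\omega_{2j}\omega_{2j+1}s^*+\beta\ge s^*+\varepsilon\qquad(j\ge j_0).
$$

The weights $\omega_k$ are positive, and $s_0\to\infty$ as $\rho_0\to\infty$. Hence (3.14) gives $s_0,\dots,s_{j_0}\ge s^*$ for large $\rho_0$. Induction then gives $s_j\ge s^*$ for all $j$. Thus every step is accepted, and $x_k\to(1,0)$. □

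Theorems 3.2–3.4 classify all constant weights in $(0,1)$ for regular equality constrained problems with large $\rho_0$, apart from the boundary cases. For $\gamma=2$ and $\theta=1/4$, the second inequality in (3.10) is $2\eta^2-8\eta+3<0$. This gives Table 1. In the two mixed ranges of the table, the start in (a), which is close to the solution, fails, while the more distant start in (b) succeeds.

Theorem 3.4(b) also shows that (1.4) cannot be enlarged to an open interval valid for every $\theta$. Convergent runs exist if $\eta>\gamma^{-1/2}$. They also exist if $\eta<1-1/\gamma$ and $\theta$ is small.

Finally, a safeguard of the kind used in [10] removes the breakdown.

**Corollary 3.1.** *After each update, replace $C_{k+1}$ by $\max\{C_{k+1},\phi_{k+1}\}$. Then, for all $\rho_0>0$ and all weights $\eta_k\in[0,1]$, every run satisfying A1–A3 is infinite and has infinitely many updates. If the problem is regular, every cluster point of the update iterates is a KKT point.*

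*Proof.* Now $C_k\ge\phi_k$ for all $k$, so Lemma 3.1(a) excludes a jam. The proofs of Lemmas 3.2, 3.3 and 3.10 do not use the value assigned to $C_{k+1}$ at an update, and they apply unchanged. □

## 4. A numerical example

The breakdown can occur after very few iterations. We apply the algorithm to (3.13) with the exact Hessian, $x_0=(0,0)$ and $\Delta_{\min}=1$. We take $\rho_0=1$, $\gamma=2$ and $\theta=1/4$, as in [1]. The value of $\eta_0$ is not reported there, so we use (1.3) with $\eta_0=0.85$, the weight used in [4].

The model is exact, and the Newton step leads to $\xi_{\rho_k}$. Table 2 can therefore be checked by hand. Its last column is the acceptance ratio $(C_k-\phi_k+\pi_k)/\pi_k$ of the Newton step.

**Table 2.** A run on problem (3.13).

| $k$ | $\xi_k$ | $\rho_k$ | $\phi_k$ | $C_k$ | $\pi_k$ | $u_k^2$ | Ratio |
|---|---|---|---|---|---|---|---|
| 0 | 0 | 1 | 1/2 | 0.50000 | 1/4 | 1 | 1.000 |
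| 1 | 1/2 | 2 | 3/8 | 0.43243 | 1/24 | 1/4 | 2.378 |
| 2 | 2/3 | 4 | 4/9 | 0.43916 | 2/45 | 1/9 | 0.881 |
| 3 | 4/5 | 8 | 12/25 | 0.45825 | 8/225 | 1/25 | 0.388 |
| 4 | 8/9 | 16 | 40/81 | 0.47491 | 32/1377 | 1/81 | 0.186 |

The first four steps are accepted, and each is an update because $\pi_k<u_k^2$. At $k=4$ the Newton step is rejected. Since $\phi_4>C_4$, every shorter step has the smaller ratio $1-(\phi_4-C_4)/Pred_4(d)$. The run jams with constraint violation $1/9$.

## 5. Conclusions

Averaging penalty values across updates can stop a trust-region method at an infeasible point. Under A1–A3, this happens on every analytic equality constrained problem and on every regular problem when the limiting weight lies between $1-1/\gamma$ and $\gamma^{-1/2}$. For regular equality constrained problems with a large initial penalty, we found the exact thresholds. With the constants and the weight rule of [1], every run on a regular equality constrained problem that satisfies A1–A3 jams once $\eta_0>3-\frac34\sqrt{10}\approx0.628$. Raising the reference value to the current value after each update prevents this.

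The following questions remain open:

- What happens at the threshold weights themselves?
- Does Theorem 3.1 extend to inequality constraints without strict complementarity?
- How do the thresholds change when active bounds are handled by the affine scaling of [1]?
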